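\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ah}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\noi}{\noindent}
\newcommand{\eop}{\hfill$\Box$\bigskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf Sharp and adaptive approximation of locally stationary
random fields with variable smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery from $n$ point values of a locally stationary random
field $X(t)$, $t\in[0,1]^d$, with smoothness index $\ah(t)$. Nothing is assumed
about where or how $\ah(\cdot)$ attains its minimum $\ah_0$. We construct one
randomized two-stage method, independent of the law of $X$, such that
\[
  \E\int_{[0,1]^d}(X(t)-\widehat X_n(t))^2\,dt\le(\kappa_d(\ah_0)+o(1))\,R_n
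\]
whenever $X$ is $\ah_0/2$-H\"older in $L^p$ for some $p>2$. The rate $R_n$ is
explicit, and $\kappa_d$ is defined by an extremal problem for fractional
Brownian motion. For centered Gaussian fields with $\ah(\cdot)<2$ and a locally
self-similar white noise kernel, such as multifractional Brownian motion with a
sufficiently regular index, the bound is sharp: no method based on $n$ values,
even a nonlinear and sequential one that knows the law of $X$, has a smaller
constant. For $d=1$, under local stationarity alone, the best piecewise constant
approximation with non-random knots has error asymptotic to $R_n/(\ah_0+1)$.
\end{abstract}

\noi{\bf Keywords:} locally stationary fields, multifractional Brownian motion,
optimal sampling design, kriging, two-stage sampling.

\section{Introduction}

The roughness of a signal or a surface often changes from place to place.
Multifractional Brownian motion (mBm) \cite{BJR,PL} and the $\ah(t)$-locally
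stationary processes of \cite{DK} model this by letting the exponent in the
mean square increment depend on the location. When such a function is to be
recovered from $n$ of its values, most observations should go to its roughest
part. One would like to know how to place and combine them, what integrated
mean square error (IMSE) results, and what to do if the roughest part is not
known beforehand.

Hashorva, Lifshits and Seleznjev \cite{HLS} studied piecewise constant
approximation of a process on $[0,1]$ whose index has a unique minimum at zero,
with
\begin{equation}\label{power}
  \ah(t)=\ah_0+bt^\gamma+o(t^\gamma)\quad\mbox{as }t\to0 .
\end{equation}
Their main theorem gives the IMSE $Kn^{-\ah_0}(\log n)^{-(\ah_0+1)/\gamma}(1+o(1))$
for a family of composite dilated designs. They found the least constant
$K=K^*$ within this family, and showed that other partitions cannot improve
the order. Their designs require the location of the minimum and the value of
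$\gamma$. Without this information they use regular designs, and lose the
factor $(\log n)^{\ah_0/\gamma}$.

We improve this result in three ways. First, we remove (\ref{power}) and the
uniqueness of the minimum, and allow any dimension $d$. For every locally
stationary field we obtain exact asymptotics in terms of a rate $R_n$ defined
by one scalar equation (Theorem~\ref{th:known}). For $d=1$, the minimal
piecewise constant error over all non-random partitions is asymptotic to
$R_n/(\ah_0+1)$; under (\ref{power}) this gives the constant $K^*$.

Second, we find the best constant over all methods. For centered Gaussian
fields with $\ah(\cdot)<2$ that satisfy a kernel version (K) of local
stationarity, the minimal IMSE is asymptotic to $\kappa_d(\ah_0)R_n$
(Theorem~\ref{th:low} and Corollary~\ref{cor}). In the setting of \cite{HLS}
the resulting constant is always below $5K^*/6$, and it equals $K^*/3$ if
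$\ah_0=1$. In general $\kappa_d$ is given by a variational formula, which we do
not evaluate in closed form.

Third, no prior information is needed. One randomized two-stage method has
IMSE at most $(\kappa_d(\ah_0)+o(1))R_n$ for every locally stationary field,
Gaussian or not, whose increments satisfy a moment bound of some order $p>2$
(Theorem~\ref{th:adapt}). With one stage, or with $p=2$, even the order $R_n$
cannot be attained for all such fields by a single method
(Proposition~\ref{pr:nec}).

For a constant index, the optimization of sampling densities goes back to
\cite{SY}; see \cite{S00} for locally stationary processes, \cite{AS} for
piecewise linear interpolation of fields, and the monograph \cite{R}. For a
variable index, Lifshits and Linde \cite{LL} estimated the entropy numbers of
fractional integration operators. Karol and Nazarov \cite{KN} found the
eigenvalue asymptotics of one-parameter mBm under regularity assumptions on the
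index near its minimum set, and the integral that defines $R_n$ already appears
in their counting function. Eigenvalues govern approximation from arbitrary
linear functionals. For point values they give a lower bound that is not sharp
even for Brownian motion ($1/\pi^2$ against $1/6$). The closest adaptive result
is that of M\"uller-Gronbach and Ritter \cite{MR}. They constructed
asymptotically optimal two-stage designs for a class of Gaussian processes on
$[0,1]$ with unknown local scale but fixed exponent, and showed that
non-adaptive designs are less efficient. Our first stage estimates no
parameters. It compares local rules by their errors at test points, as in
hold-out validation \cite{AC}.

Section~\ref{se:not} introduces the fields and the methods, and
Section~\ref{se:main} gives the errors of these methods. Lower bounds are
stated in Section~\ref{se:opt}. The proofs are collected in
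Section~\ref{se:proofs}.

\section{Random fields with variable smoothness and approximation methods.
Basic notation}\label{se:not}

\subsection{Approximation problem setting}

Let $Q:=[0,1]^d$ and $\|Y\|:=(\E Y^2)^{1/2}$. A real square integrable field
$X(t)$, $t\in Q$, is \emph{locally stationary} if
\begin{equation}\label{LS}
  \|X(y)-X(x)\|^2=c(x)|y-x|^{\ah(x)}(1+o(1))\quad\mbox{as }|y-x|\to0,
\end{equation}
uniformly in $x,y\in Q$, where $\ah:Q\to(0,2]$ and $c:Q\to(0,\infty)$ are
continuous. Put $\ah_0:=\min_Q\ah$. We use a measurable version of $X$, and the
continuous version when $X$ is Gaussian. By Lemma~\ref{le:rho} below,
(\ref{LS}) forces
\begin{equation}\label{mod}
  \omega(r):=\sup_{|x-y|\le r}|\ah(x)-\ah(y)|=o(1/\log(1/r))
  \quad\mbox{as }r\to0 .
\end{equation}

A \emph{method with $n$ observations} selects knots $t_1,\dots,t_n\in Q$ one
after another. Each knot is a measurable function of the values already
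observed and of an auxiliary random element independent of $X$. The output
$X_n(t)$ is a measurable function of $t$, the observed values and this element.
The method is \emph{non-adaptive} if the knots do not depend on the observed
values. It is \emph{linear} if $X_n(t)=\sum_j a_j(t)X(t_j)$ with non-random
knots and coefficients. Its IMSE is
\[
  e^2(X_n):=\E\int_Q(X(t)-X_n(t))^2\,dt .
\]

Define the \emph{sampling density} $\rho_n$ and the \emph{rate} $R_n$ by
\begin{equation}\label{rho}
  \rho_n(t):=\Big(\frac{c(t)}{\eps_n}\Big)^{d/(\ah(t)+d)},\qquad
  \int_Q\rho_n(t)\,dt=n,\qquad R_n:=n\eps_n .
\end{equation}
By monotonicity, the middle equation determines $\eps_n>0$ uniquely. We shall
often use the identity
\begin{equation}\label{id}
  c(t)\rho_n(t)^{-\ah(t)/d}=\eps_n\rho_n(t).
\end{equation}
It says that a cube of volume $1/\rho_n(t)$ at $t$ contributes an error of
order $\eps_n$, wherever it lies.

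\subsection{Sampling design construction}\label{se:design}

A \emph{rule} $\pi$ consists of nodes $x_1,\dots,x_M\in Q$ and bounded Borel
weights $w_1,\dots,w_M$ on $Q$ with $\sum_iw_i\equiv1$. It approximates a
function $f$ by $\pi f(u):=\sum_iw_i(u)f(x_i)$. Let $B_a$, $0<a\le2$, be
fractional Brownian motion on $\R^d$, with $\|B_a(u)-B_a(v)\|^2=|u-v|^a$. Put
\begin{align}
  \kappa(a,\pi)&:=M^{a/d}\int_Q\|B_a(u)-\pi B_a(u)\|^2du\nonumber\\
  &\phantom{:}=M^{a/d}\int_Q\Big(\sum_iw_i(u)|u-x_i|^a
   -\frac12\sum_{i,j}w_i(u)w_j(u)|x_i-x_j|^a\Big)du,\label{kap}\\
  \kappa_d(a)&:=\inf_\pi\kappa(a,\pi),\nonumber
\end{align}
where the infimum is over rules with any number of nodes. This definition, and
the tiling below, are modelled on Zador's theorem in quantization; see
\cite{GL}. For $d=1$, the rule $\pi_0$ with the single node $0$ produces the
piecewise constant approximation of \cite{HLS}, and $\kappa(a,\pi_0)=1/(a+1)$.

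Throughout, $n$ is large. Split $Q$ into cubes $W$ of side $1/m$, where
$m:=\lceil n^{1/(4d)}\rceil$, and call them \emph{windows}. A cube $W$ has
center $t_W$ and volume $|W|$. To define $\pi^{W,k}X$ on $W$, split $W$ into
$k^d$ equal cubic cells and apply a rescaled copy of $\pi$ in each. A
\emph{plan} assigns a pair $(\pi_W,k_W)$ to every window and approximates $X$
by $\pi_W^{W,k_W}X$ there. It needs at most $\sum_WM(\pi_W)k_W^d$ observations,
and we call this number its \emph{cost}.
\medskip

\noi\emph{Known smoothness.} Given a rule $\pi$, let $X_n^\pi$ result from the
plan with $\pi_W=\pi$ and
\begin{equation}\label{kW}
  k_W:=\Big\lfloor\Big(\Big(1-\frac2{\log n}\Big)\frac{n_W}M\Big)^{1/d}
  \Big\rfloor,\qquad n_W:=\int_W\Big(\rho_n(t)+\frac n{\log n}\Big)dt .
\end{equation}
Its cost is at most $n-n/\log n$.
\medskip

\noi\emph{Unknown smoothness.} Fix a non-empty finite or countable list $\Pi$
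of rules. An \emph{option} is a pair $(\pi,k)$ such that
\begin{itemize}
\item $\pi$ is among the first $\lfloor\log n\rfloor$ rules of $\Pi$, has at
most $\log n$ nodes, and satisfies $\sup_u\sum_i|w_i(u)|\le\log n$;
\item $k=\lfloor(1+1/\log n)^j\rfloor$ for an integer $j\ge0$, with $k^d\le n$
and $(mk)^d\ge n/\log^2n$.
\end{itemize}
There are $O(\log^3n)$ options. A plan is \emph{admissible} if it assigns an
option to each window and costs at most $n-n/\log n$.

\emph{Stage 1.} In each window $W$ draw $r_n:=\lceil\sqrt n\rceil$ independent
uniform points $\tau_{W,i}$, independently of $X$. For each option compute
\[
  \widehat E_{W,\pi,k}:=\frac{|W|}{r_n}\sum_{i=1}^{r_n}
  \big(X(\tau_{W,i})-\pi^{W,k}X(\tau_{W,i})\big)^2 .
\]

\emph{Stage 2.} Choose an admissible plan minimizing
$\sum_W\widehat E_{W,\pi_W,k_W}$, with ties broken in a fixed order, and carry
it out. Call the result $\widehat X_n^\Pi$.

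Each summand in Stage 1 involves at most $1+\log n$ values of $X$. Hence this
stage takes $O(n^{3/4}\log^4n)$ observations, and for large $n$ the two stages
together take at most $n$. We write $\widehat X_n$ for $\widehat X_n^\Pi$ when
$\Pi$ lists all rules whose nodes are rational and whose weights are
polynomials with rational coefficients. Thus the method $\widehat X_n$ depends
only on $n$ and $d$.

\section{Main results}\label{se:main}

\subsection{Designs for known smoothness}

\begin{theorem}\label{th:known}
For every locally stationary field $X$ and every rule $\pi$,
\[
  \lim_{n\to\infty}e^2(X_n^\pi)/R_n=\kappa(\ah_0,\pi).
\]
In particular, for $d=1$ the piecewise constant approximation $X_n^{\pi_0}$
has IMSE asymptotic to $R_n/(\ah_0+1)$.
\end{theorem}

The rate has a closed form when the sublevel sets of $\ah$ vary regularly.

\begin{proposition}\label{pr:rate}
If $F(y):=\int_{\{\ah\le\ah_0+y\}}c(t)^{d/(\ah_0+d)}dt$ is regularly varying
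with index $\beta\ge0$ as $y\downarrow0$, then
\[
  R_n\sim n^{-\ah_0/d}
  \Big[\Gamma(1+\beta)\,F\Big(\frac{\ah_0+d}{\log n}\Big)\Big]^{1+\ah_0/d}.
\]
\end{proposition}

\noi{\bf Remark 1.} In the setting of \cite{HLS} we have
$F(y)\sim c(0)^{1/(\ah_0+1)}(y/b)^{1/\gamma}$, so
\[
  \frac{R_n}{\ah_0+1}\sim\frac{K^*}{n^{\ah_0}(\log n)^{(\ah_0+1)/\gamma}},
  \quad K^*=\frac{c(0)}{\ah_0+1}\Big[\Gamma\Big(1+\frac1\gamma\Big)
  \Big(\frac{\ah_0+1}b\Big)^{1/\gamma}\Big]^{\ah_0+1},
\]
in agreement with \cite[Remark 2]{HLS}. Other indices give other rates. If
$\{\ah=\ah_0\}$ has positive volume, there is no logarithmic factor. A unique
non-degenerate interior minimum of a $C^2$ index gives the order
$n^{-\ah_0/d}(\log n)^{-(\ah_0+d)/2}$. For $d=1$ and $\ah(t)=\ah_0+e^{-1/t}$,
we get $R_n\sim c(0)n^{-\ah_0}(\log\log n)^{-\ah_0-1}$.
\smallskip

\noi{\bf Remark 2.} Lemma~\ref{le:pitt} shows that $\kappa_d(a)>0$ for $a<2$.
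For $d=1$, linear interpolation at $M\to\infty$ equidistant nodes gives, by
(\ref{kap}), the bound $\kappa_1(a)\le\frac2{(a+1)(a+2)}-\frac16$
(cf.\ \cite{S00}). Hence $(a+1)\kappa_1(a)<5/6$. For $a=1$ the best weights
interpolate linearly between the nodes and extrapolate by constants. An inner
gap of length $h$ then contributes $h^2/6$, and an end gap $h^2/2$. The least
error with $M$ nodes is therefore $1/(6M-2)$, so that $\kappa_1(1)=1/6$.

\subsection{Designs for unknown smoothness}

We need the following moment condition. Every Gaussian locally stationary field
satisfies it.
\medskip

(M) There are $p>2$ and $C<\infty$ such that
$\E|X(y)-X(x)|^p\le C|y-x|^{p\ah_0/2}$ for all $x,y\in Q$.

\begin{theorem}\label{th:adapt}
Let $X$ be a locally stationary field satisfying {\rm(M)}. Then, for every
list $\Pi$,
\[
  \limsup_{n\to\infty}e^2(\widehat X_n^\Pi)/R_n
  \le\inf_{\pi\in\Pi}\kappa(\ah_0,\pi).
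\]
In particular, $e^2(\widehat X_n)\le(\kappa_d(\ah_0)+o(1))R_n$.
\end{theorem}

\noi{\bf Remark 3.} For $d=1$ and $\Pi=\{\pi_0\}$ the output is piecewise
constant. Thus, under (M), the rate and the constant $K^*$ of \cite{HLS} are
attained without knowing $\ah_0$, $b$, $\gamma$, $c(\cdot)$ or the position of
the minimum. The statement is asymptotic for each fixed field, and the method
has not been tuned for moderate $n$.

\section{Optimality}\label{se:opt}

\subsection{Optimality of the constant for piecewise constant approximations}

\begin{proposition}\label{pr:pc}
Let $d=1$ and let $X$ be locally stationary. For each $n$ take non-random knots
$0=t_0<\dots<t_N=1$ with $N\le n$, and put $X_n:=X(t_{j-1})$ on
$[t_{j-1},t_j)$. Then
\[
  \liminf_{n\to\infty}e^2(X_n)/R_n\ge1/(\ah_0+1).
\]
\end{proposition}

\subsection{Optimality of the constant among all methods}

Local stationarity alone does not make $\kappa_d$ optimal, because it allows
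distant parts of a path to repeat each other. For instance, let $X(t)=B_1(t)$
on $[0,\frac12]$ and $X(t)=B_1(\frac12)+B_1(t-\frac12)$ on $[\frac12,1]$. Then
$\ah\equiv c\equiv1$ and $\kappa_1(1)R_n=1/(6n)$, whereas the knots $j/(2n)$,
$1\le j\le n$, give the error $1/(12n)$. To exclude this, we ask that local
stationarity hold for the kernel of a white noise representation.

Let $H:=L^2(\R^d\times\R^{d'})$ with some $d'\ge0$. For $x\in\R^d$ and $r>0$
define the unitary operator
\[
  (U_{x,r}f)(u,z):=r^{-(d+d')/2}f\big((u-x)/r,\,z/r\big).
\]

(K) We have $\max_Q\ah<2$ and $\E X(x)X(y)=\langle K_x,K_y\rangle$ for some
$K_t\in H$, $t\in Q$. Moreover, there is a continuous map
$(t,e)\mapsto\varphi_{t,e}$ from $Q\times S^{d-1}$ to $H$ such that
\[
  \Big\|\frac{K_{x+re}-K_x}{(c(x)r^{\ah(x)})^{1/2}}
  -U_{x,r}\varphi_{x,e}\Big\|_H\to0\quad\mbox{as }r\downarrow0,
\]
uniformly over $x\in Q$ and unit vectors $e$ with $x+re\in Q$.

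\begin{theorem}\label{th:low}
Let $X$ be a locally stationary field satisfying {\rm(K)}. For every sequence
of linear methods with $n$ observations,
\begin{equation}\label{low}
  \liminf_{n\to\infty}e^2(X_n)/R_n\ge\kappa_d(\ah_0).
\end{equation}
If $X$ is also centered Gaussian, then {\rm(\ref{low})} holds for every
sequence of methods with $n$ observations.
\end{theorem}

Theorems~\ref{th:adapt} and \ref{th:low} together give our principal
conclusion.

\begin{corollary}\label{cor}
For every centered Gaussian locally stationary field satisfying {\rm(K)},
\[
  \inf_{X_n}e^2(X_n)\sim e^2(\widehat X_n)\sim\kappa_d(\ah_0)\,R_n .
\]
The infimum is over all methods with $n$ observations, which may depend on the
law of $X$.
\end{corollary}

Condition (K) covers mBm with a sufficiently regular index. It also places no
restriction on $\ah<2$ and $c$ beyond the necessary condition (\ref{mod}).

\begin{proposition}\label{pr:ex}
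Let $\ah:Q\to(0,2)$ be continuous.

{\rm(i)} If $|\ah(y)-\ah(x)|=o(|y-x|^{\ah(x)/2})$ uniformly as $|y-x|\to0$,
then mBm, the centered Gaussian field with covariance
\[
  \E X(x)X(y)=\int_{\R^d}
  \frac{(e^{ix\cdot\lambda}-1)(e^{-iy\cdot\lambda}-1)}
  {|\lambda|^{d+(\ah(x)+\ah(y))/2}}\,d\lambda,
\]
is locally stationary with index $\ah$ and satisfies {\rm(K)}.

{\rm(ii)} If $\ah$ satisfies {\rm(\ref{mod})}, then for every continuous $c>0$
there is a centered Gaussian field satisfying {\rm(\ref{LS})} and {\rm(K)}.
\end{proposition}

\subsection{The role of the second stage and of the moment condition}

\begin{proposition}\label{pr:nec}
Let $d=1$ and $\ah_\theta(t):=1+|t-\theta|/2$, $\theta\in[\frac14,\frac34]$.
There are centered locally stationary processes $X_\theta$ and $Y_\theta$ with
index $\ah_\theta$ and a common covariance, with $X_\theta$ Gaussian, for which
the following holds. Given either a sequence of non-adaptive methods applied to
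$X_\theta$, or a sequence of arbitrary methods applied to $Y_\theta$, with $n$
observations and not depending on $\theta$, there is a $\theta$ such that
\[
  \limsup_{n\to\infty}\frac{e^2(X_n)}{R_n\log n}>0 .
\]
\end{proposition}

For these indices, $\log n$ is exactly the factor lost by regular designs in
\cite{HLS}. Since $Y_\theta$ satisfies the inequality in (M) with $p=2$, the
requirement $p>2$ cannot be relaxed to $p=2$.

\section{Proofs}\label{se:proofs}

Constants $C$ do not depend on $n$ and may change from line to line. We write
$\rho_W:=\rho_n(t_W)$ and
\[
  A_n:=\{t\in Q:\rho_n(t)\ge n/\sqrt{\log n}\}.
\]

\begin{lemma}\label{le:rho}
For a locally stationary field:

{\rm(a)} relation {\rm(\ref{mod})} holds;

{\rm(b)} $R_n=n^{-\ah_0/d+o(1)}$, and
$\rho_n(t)=n^{(\ah_0+d)/(\ah(t)+d)+o(1)}$ uniformly on $Q$;

{\rm(c)} for each $\theta>0$, $\rho_n(x)/\rho_n(y)\to1$ uniformly over
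$|x-y|\le n^{-\theta}$;

{\rm(d)} $\int_{A_n}\rho_n\sim n$ and $\sup_{A_n}\ah\to\ah_0$.
\end{lemma}

\noi\emph{Proof:} The left side of (\ref{LS}) is symmetric in $x$ and $y$.
Hence $|y-x|^{\ah(x)-\ah(y)}\to1$ uniformly as $|y-x|\to0$, which gives (a).
Clearly $\eps_n\to0$. For $\eta>0$ the set $\{\ah<\ah_0+\eta\}$ has positive
volume, so
\[
  C_\eta^{-1}\eps_n^{-d/(\ah_0+\eta+d)}\le n\le C\eps_n^{-d/(\ah_0+d)} .
\]
Thus $\log(1/\eps_n)\sim(1+\ah_0/d)\log n$. This gives (b) and, together with
(a), also (c). In (d), the first claim follows from the definition of $A_n$,
and the second from (b).\eop

\noi\emph{Proof of Theorem \ref{th:known}:}

\noi We prove the assertion for any integers $k_W$ such that
\begin{equation}\label{kk}
  Mk_W^d\sim n_W\quad\mbox{uniformly in }W .
\end{equation}
This covers (\ref{kW}), since $\min_Wn_W\to\infty$. Fix $W$, put
$a:=\ah(t_W)$, and let $h:=1/(mk_W)$ be the side of its cells. By
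Lemma~\ref{le:rho},
\[
  Mh^{-d}\sim\rho_W+n/\log n,\qquad h=n^{-1/d+o(1)},
\]
and $c(x)h^{\ah(x)}\sim c(t_W)h^a$ for $x\in W$. These and the following
relations are uniform in $W$. Therefore, for every cell $x+hQ$ of $W$,
uniformly in $u,v\in Q$,
\[
  \|X(x+hu)-X(x+hv)\|^2=c(t_W)h^a\big(|u-v|^a+o(1)\big).
\]
As in (\ref{kap}), the mean square error of $\pi$ is a fixed linear combination
of such quantities with bounded coefficients. Using (\ref{id}), we find that
the IMSE over $W$ is
\[
  |W|c(t_W)\frac{h^a}{M^{a/d}}\big(\kappa(a,\pi)+o(1)\big)
  =\eps_n|W|\rho_W\Big(1+\frac n{\rho_W\log n}\Big)^{-a/d}
  \big(\kappa(a,\pi)+o(1)\big).
\]
The windows with $t_W\notin A_n$ contribute $O(R_n/\sqrt{\log n})$ in total.
For the others, $n/(\rho_W\log n)\to0$ and $a\to\ah_0$ uniformly, and the sum
of $|W|\rho_W$ is asymptotic to $n$. Since $\kappa(\cdot,\pi)$ is continuous,
the result follows.\eop

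\noi\emph{Proof of Proposition \ref{pr:rate}:}

\noi Put $L_n:=\frac d{\ah_0+d}\log(1/\eps_n)\sim\log n$. By (\ref{rho}),
\[
  n\eps_n^{d/(\ah_0+d)}=\int_Qc(t)^{d/(\ah(t)+d)}
  \exp\Big\{-L_n\frac{\ah(t)-\ah_0}{\ah(t)+d}\Big\}dt .
\]
Karamata's theorem \cite[Section 1.7]{BGT} states that
$\int_{[0,\infty)}e^{-\lambda y}dF(y)\sim\Gamma(1+\beta)F(1/\lambda)$ as
$\lambda\to\infty$. Fix $\eta>0$. The set $\{\ah>\ah_0+\eta\}$ contributes at
most a negative power of $n$, which is $o(F(1/\log n))$. On its complement,
$\ah+d$ lies between $\ah_0+d$ and $\ah_0+d+\eta$, and the ratio of
$c^{d/(\ah+d)}$ to $c^{d/(\ah_0+d)}$ is uniformly close to one for small
$\eta$. Apply Karamata's theorem to the resulting upper and lower bounds and
let $\eta\to0$. This gives
$n\eps_n^{d/(\ah_0+d)}\sim\Gamma(1+\beta)F((\ah_0+d)/\log n)$, as
required.\eop

\noi\emph{Proof of Theorem \ref{th:adapt}:}

\noi Fix $\pi\in\Pi$, and round each $k_W$ in (\ref{kW}) down to the nearest
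number of the form $\lfloor(1+1/\log n)^j\rfloor$. The new values satisfy
(\ref{kk}). For large $n$ they define a non-random admissible plan, whose IMSE
is $(\kappa(\ah_0,\pi)+o(1))R_n$ by the proof of Theorem~\ref{th:known}.

For a window $W$ and an option $(\pi',k)$ put
\[
  Z(t):=(X(t)-(\pi')^{W,k}X(t))^2,\qquad E_{W,\pi',k}:=\int_WZ(t)\,dt .
\]
Let $\Delta$ be the sum of $|\widehat E_{W,\pi',k}-E_{W,\pi',k}|$ over all
windows and options. For every admissible plan, the estimated and the true
integrated squared errors of the path differ by at most $\Delta$. The chosen
plan minimizes the estimated error, so
\begin{equation}\label{oracle}
  e^2(\widehat X_n^\Pi)\le(\kappa(\ah_0,\pi)+o(1))R_n+2\E\Delta .
\end{equation}

Put $q:=\min(p/2,2)\in(1,2]$. The cells of an option have side at most
$(n^{-1}\log^2n)^{1/d}$. Its weights sum to one, and their absolute values sum
to at most $\log n$. Hence (M) and Minkowski's inequality give
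\[
  \sup_{t\in W}(\E Z(t)^q)^{1/q}
  \le C\log^2n\,(n^{-1}\log^2n)^{\ah_0/d}=n^{-\ah_0/d+o(1)} .
\]
Given $X$, the variables $Z(\tau_{W,i})$ are independent with mean
$E_{W,\pi',k}/|W|$. The inequality of von Bahr and Esseen \cite{BE} states that
$\E|\sum\zeta_i|^q\le2\sum\E|\zeta_i|^q$ for independent centered $\zeta_i$ and
$1\le q\le2$. Applying it conditionally on $X$, we obtain
\[
  \E|\widehat E_{W,\pi',k}-E_{W,\pi',k}|
  \le4|W|\,r_n^{1/q-1}\sup_{t\in W}(\E Z(t)^q)^{1/q}.
\]
Summation over the windows and the $O(\log^3n)$ options yields
\[
  \E\Delta\le n^{-\ah_0/d-(1-1/q)/2+o(1)},
\]
which is $o(R_n)$ by Lemma~\ref{le:rho}(b). Now (\ref{oracle}) gives the first
assertion.

By (\ref{kap}), $\kappa(a,\pi)$ is continuous in the nodes and in the weights
regarded as elements of $L^2(Q)$. Approximate the nodes by rational points and
$w_1,\dots,w_{M-1}$ by rational polynomials, and set $w_M=1-\sum_{i<M}w_i$.
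This shows that the infimum over the list defining $\widehat X_n$ equals
$\kappa_d(a)$ for every $a$.\eop

\noi\emph{Proof of Proposition \ref{pr:pc}:}

\noi Along a subsequence on which the mesh stays away from zero, so does
$e^2(X_n)$, by (\ref{LS}). As $R_n\to0$, we may assume that the mesh tends to
zero. Put $\rho:=1/(t_j-t_{j-1})$ on $[t_{j-1},t_j)$, so that
$\int_0^1\rho\le n$. By (\ref{LS}) and (\ref{mod}),
\[
  e^2(X_n)\sim\int_0^1\frac{c(t)\rho(t)^{-\ah(t)}}{\ah(t)+1}\,dt .
\]
The inequality $x^{-a}\ge1+a-ax$ with $x=\rho/\rho_n$, together with
(\ref{id}), bounds the integrand from below by
$\eps_n(\rho_n-\frac{\ah}{\ah+1}\rho)$. Use this bound on $A_n$ and the bound
zero elsewhere. By Lemma~\ref{le:rho}(d), the integral is at least
$n\eps_n(1-\frac{\ah_0}{\ah_0+1}-o(1))$.\eop

The next inequality is due to Pitt \cite{P}. We recall the argument because we
need uniformity in $a$.

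\begin{lemma}\label{le:pitt}
For $a$ in a compact subset of $(0,2)$ there is $c_*\in(0,1)$ such that
\[
  \Big\|B_a(x)-\sum_iw_iB_a(x_i)\Big\|^2\ge c_*\min_i|x-x_i|^a
\]
for all finite sets of points and all real weights with $\sum_iw_i=1$.
Consequently $\kappa_d(a)>0$ for $0<a<2$.
\end{lemma}

\noi\emph{Proof:} Let $r:=\min_i|x-x_i|>0$ and
$\nu:=\delta_x-\sum_iw_i\delta_{x_i}$. The left side equals $C_aI$, where
$I:=\int|\widehat\nu(\lambda)|^2|\lambda|^{-a-d}d\lambda$ and $C_a>0$ is
continuous in $a$. Take a smooth $f$ supported in the open unit ball with
$f(0)=1$. By Fourier inversion and the Cauchy--Schwarz inequality,
\[
  1=\Big(\int f\Big(\frac{y-x}r\Big)\nu(dy)\Big)^2
  \le CIr^{-a}\int|\widehat f(\lambda)|^2|\lambda|^{a+d}d\lambda .
\]
This proves the inequality. The balls of radius $\frac12(2M)^{-1/d}$ about $M$
nodes cover at most half of $Q$. Hence $\kappa(a,\pi)\ge c_*2^{-1-a-a/d}$ for
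every rule.\eop

\noi\emph{Proof of Theorem \ref{th:low}:}

\noi We compare $X$ with a family of independent fractional Brownian motions,
one for each small cube. The point is to show that observations in other cubes
do not help. This is an averaged form of the screening effect in kriging
\cite{St}, and it must hold however the knots cluster.

Let $T\subset Q$ be a non-random set of at most $n$ knots. A linear method with
these knots has IMSE at least
\[
  e^2(T):=\int_Q{\rm dist}^2\big(K_t,\,{\rm span}\{K_x:x\in T\}\big)\,dt .
\]
Subsets of $\R^d$ are identified with the cylinders over them in
$\R^d\times\R^{d'}$.
\medskip

\noi\emph{Step 1: consequences of {\rm(K)}.} For $y=x+re$ with $r>0$ and
$|e|=1$, write
\[
  \xi[x,y]:=\frac{K_y-K_x}{(c(x)r^{\ah(x)})^{1/2}},\qquad
  \varphi_t[x,y]:=U_{x,r}\varphi_{t,e}.
\]
The second vector is defined for all distinct $x,y\in\R^d$. The map $\varphi$
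is uniformly continuous and has compact range. Hence
\begin{gather}
  \|\xi[x,y]-\varphi_t[x,y]\|\to0\quad
  \mbox{uniformly as }|x-y|+|x-t|\to0,\label{F1}\\
  \chi(L):=\sup_{t,e}\|1_{\{|u|\ge L\}}\varphi_{t,e}\|\to0
  \quad\mbox{as }L\to\infty.\label{F2}
\end{gather}
Moreover, for fixed $t$ and $a=\ah(t)$,
\begin{equation}\label{F3}
  \big(\varphi_t[x,y]\big)_{x\ne y}\ \mbox{ and }\
  \Big(\frac{B_a(y)-B_a(x)}{|y-x|^{a/2}}\Big)_{x\ne y}
  \ \mbox{ have the same inner products.}
\end{equation}
Indeed, $\varphi_t[t+rx,t+ry]=U_{t,r}\varphi_t[x,y]$, so the inner products of
these vectors do not depend on $r$. For $t$ in the interior of $Q$, let
$r\to0$ and use (\ref{F1}), polarization, (\ref{LS}) and (\ref{mod}). For $t$
on the boundary, use continuity.
\medskip

\noi\emph{Step 2: enlarging the design and cutting the domain.} Fix
$\delta>0$; constants may now depend on $\delta$. In each window $W$, add to
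$T$ the centers of $\lceil(\delta\int_W\rho_n)^{1/d}\rceil^d$ equal subcubes.
This does not increase $e^2(T)$. By Lemma~\ref{le:rho}(c), the new set
satisfies
\begin{equation}\label{fill}
  N:=\#T\le(1+2^d\delta)n+o(n),\qquad
  {\rm dist}(t,T)\le C\rho_n(t)^{-1/d},\quad t\in Q .
\end{equation}

Put $l_n:=n^{-1/(2d)}$ and $b_n:=n^{-3/(8d)}$, so that $l_n\ll b_n\ll1/m$.
Partition $\R^d$ into the half-open cubes of a shifted lattice of step $1/m$.
For a uniformly random shift, a given point is within $b_n$ of the boundary of
its cube with probability at most $2db_nm=o(1)$. We can therefore fix a shift
for which only $o(n)$ knots are within $b_n$ of the boundaries. For the rest of
this proof, $W$ denotes these cubes, which we call \emph{boxes}.

Call a box \emph{active} if $W\subset Q$ and $t_W\in A_n$. Let $G$ be the union
of the active boxes, and let $G'$ consist of the points of $G$ at distance at
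least $2b_n$ from the box boundaries. The set $G\setminus G'$, and the part of
$Q$ covered by boxes not contained in $Q$, have volume bounded by a negative
power of $n$, while $\rho_n\le n^{1+o(1)}$. With Lemma~\ref{le:rho}(c) this
gives
\begin{equation}\label{mass}
  \sum_{W\ {\rm active}}|W|\rho_W\sim\int_G\rho_n\sim n,\qquad
  \int_{G\setminus G'}\rho_n=o(n).
\end{equation}
For an active box put $h_W:=\rho_W^{-1/d}=n^{-1/d+o(1)}$. For $t\in W$ let
$x(t)$ be a nearest knot in $T\cap W$. Then
\begin{equation}\label{near}
  |t-x(t)|\le C_1h_W .
\end{equation}
To see this, move $t$ into the interior of $W$ by a sufficiently large multiple
of $h_W$ and apply (\ref{fill}).

For an active box, let $s_W$ be a point of $\{\ah=\ah_0\}$ nearest to $t_W$.
For any other box meeting $Q$, take any $s_W\in W\cap Q$. By
Lemma~\ref{le:rho}(d) and compactness, $\sup_{x\in W}|x-s_W|\to0$ uniformly
in $W$.

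Let ${\cal H}$ be the orthogonal sum of copies of $H$, one for each box, and
let $\iota_W$ be the embedding of $H$ as the copy indexed by $W$. The map
$Jf:=\sum_W\iota_W(1_Wf)$ is an isometry from $H$ into ${\cal H}$, and
$\|Jf-\iota_Wf\|^2=2\|1_{W^c}f\|^2$. Since $b_n/l_n\to\infty$, relations
(\ref{F1}) and (\ref{F2}) give numbers $0<\eta_n\to0$ such that
\begin{equation}\label{key}
  \|J\xi[x,y]-\iota_W\varphi_{s_W}[x,y]\|\le\eta_n
\end{equation}
whenever $x,y\in W\cap Q$, $0<|x-y|\le l_n$ and
${\rm dist}(x,\partial W)\ge b_n$.
\medskip

\noi\emph{Step 3: the two spaces of observations are close.} Let $P$ and $P'$
be the orthogonal projections of ${\cal H}$ onto
\[
  V:={\rm span}\{JK_x:x\in T\},\qquad
  V':=\bigoplus_W{\rm span}\{\iota_W\varphi_{s_W}[x,y]:x,y\in T\cap W,\ x\ne y\}.
\]
Both spaces have dimension at most $N$; for $V'$ this follows from (\ref{F3}).
We claim that, in the Hilbert--Schmidt norm,
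\begin{equation}\label{HS}
  \|P-P'\|_{\rm HS}^2=o(n).
\end{equation}

Order the knots arbitrarily. Call a knot \emph{regular} if it is at distance at
least $b_n$ from the boundary of its box, and some earlier knot of the same box
is within $l_n$ of it. In each box, the knots that fail the second condition
are $l_n$-separated, so their total number is $O(l_n^{-d})=O(\sqrt n)$. Hence
there are $N'=N-o(n)$ regular knots. Denote them, in order, by $x_j$, and let
$y_j$ be the nearest earlier knot in the box $W$ of $x_j$. Let
$S:\R^{N'}\to V$ and $S':\R^{N'}\to V'$ have the columns $J\xi[x_j,y_j]$ and
$\iota_W\varphi_{s_W}[x_j,y_j]$, respectively. By (\ref{key}),
\[
  \|S-S'\|_{\rm HS}^2\le N\eta_n^2 .
\]

The columns of $S'$ are unit vectors, and columns from different boxes are
orthogonal. The earlier columns from the box of $x_j$ involve only knots
preceding $x_j$, and all these are at distance at least $|x_j-y_j|$ from $x_j$.
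By (\ref{F3}) and Lemma~\ref{le:pitt}, the squared distance from each column to
the span of the earlier ones is at least $c_*$. Thus the Gram matrix $S'^*S'$
has trace $N'$ and determinant at least $c_*^{N'}$. Let $\mu_i$ be its
eigenvalues, let $v_i$ be corresponding orthonormal eigenvectors, and put
$N_0:=\#\{i:\mu_i<\eta_n\}$. Since $\log\mu\le\mu$,
\[
  N'\log c_*\le\sum_i\log\mu_i\le N_0\log\eta_n+N',
\]
and therefore $N_0=o(n)$.

The vectors $f_i:=\mu_i^{-1/2}S'v_i$ with $\mu_i\ge\eta_n$ are orthonormal in
$V'$. As $Sv_i\in V$,
\[
  \sum_i\|(1-P)f_i\|^2\le\eta_n^{-1}\sum_i\|(S'-S)v_i\|^2\le N\eta_n .
\]
Hence ${\rm tr}(PP')\ge\sum_i\|Pf_i\|^2\ge N'-N_0-N\eta_n=N-o(n)$. Since
$\|P-P'\|_{\rm HS}^2\le2N-2\,{\rm tr}(PP')$, this proves (\ref{HS}).
\medskip

\noi\emph{Step 4: the two errors are close.} For $f:G\to{\cal H}$ write
$\|f\|_G^2:=\int_G\|f(t)\|^2dt$. For $t\notin T$ in an active box $W$ put
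\[
  D(t):=J(K_t-K_{x(t)}),\quad
  D'(t):=(\eps_n\rho_W)^{1/2}\Big(\frac{|t-x(t)|}{h_W}\Big)^{\ah_0/2}
  \iota_W\varphi_{s_W}[x(t),t].
\]
By (\ref{id}), (\ref{near}) and Lemma~\ref{le:rho}(c,d), uniformly on $G$,
\[
  c(x(t))|t-x(t)|^{\ah(x(t))}
  =\eps_n\rho_W\Big(\Big(\frac{|t-x(t)|}{h_W}\Big)^{\ah_0}+o(1)\Big).
\]
So $\|D(t)\|^2$ and $\|D'(t)\|^2$ are at most $C\eps_n\rho_W$. On $G'$ we can
apply (\ref{key}) to the pair $x(t),t$, which gives
$\|D(t)-D'(t)\|^2=o(\eps_n\rho_W)$ uniformly. By (\ref{mass}),
\begin{equation}\label{DD}
  \|D-D'\|_G^2=o(R_n).
\end{equation}

Next we show that
\begin{equation}\label{PD}
  \|(P-P')D\|_G^2=o(R_n).
\end{equation}
Fix $L>C_1$. For $t$ in an active box $W$, let $O_t$ be the ball with center
$t$ and radius $Lh_W$, and put $D_L(t):=J(1_{O_t}(K_t-K_{x(t)}))$. By
(\ref{F1}), (\ref{F2}) and (\ref{near}),
\begin{equation}\label{tail}
  \limsup_{n\to\infty}\|D-D_L\|_G^2/R_n\le C\chi(L/C_1-1)^2 .
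\end{equation}
For large $n$ and any $u\in\R^d$, the set $\{t\in G:u\in O_t\}$ meets at most
$2^d$ boxes, and its part in $W$ has volume at most $(2L)^d/\rho_W$. So for
every unit vector $f\in{\cal H}$, the Cauchy--Schwarz inequality and Fubini's
theorem give
\[
  \int_G\langle D_L(t),f\rangle^2dt
  \le C\eps_n\sum_{W\ {\rm active}}\rho_W\int_W\|1_{O_t}J^*f\|^2dt
  \le CL^d\eps_n .
\]
Expanding in the eigenvectors of $P-P'$ and using (\ref{HS}), we obtain
\[
  \|(P-P')D_L\|_G^2\le CL^d\eps_n\|P-P'\|_{\rm HS}^2=o(R_n).
\]
The operator norm of $P-P'$ is at most one, so (\ref{PD}) follows from
(\ref{tail}) on letting $L\to\infty$.

Since $JK_{x(t)}\in V$, we have $e(T)\ge\|(1-P)D\|_G$. The identity
\[
  (1-P)D=(1-P')D'+(1-P')(D-D')+(P'-P)D,
\]
together with (\ref{DD}) and (\ref{PD}), now yields
\begin{equation}\label{red}
  e(T)\ge\|(1-P')D'\|_G-o(R_n^{1/2}).
\end{equation}

\noi\emph{Step 5: the error of the independent fields.} Let $W$ be active and
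$N_W:=\#(T\cap W)\ge1$. Since $\ah(s_W)=\ah_0$, (\ref{F3}) shows that for
$t\in W\setminus T$,
\[
  \|(1-P')D'(t)\|^2=\eps_n\rho_W^{1+\ah_0/d}\min_{\sum w_x=1}
  \Big\|B_{\ah_0}(t)-\sum_{x\in T\cap W}w_xB_{\ah_0}(x)\Big\|^2 .
\]
The minimizing weights come from a projection onto a fixed finite-dimensional
space, so they are continuous in $t$ on the closure of $W$. After rescaling $W$
to $Q$, they form a rule with $N_W$ nodes. By self-similarity, the integral of
the minimum over $W$ is thus at least
$\kappa_d(\ah_0)|W|^{1+\ah_0/d}N_W^{-\ah_0/d}$. Summing over the active boxes
and applying H\"older's inequality, we get
\[
  \|(1-P')D'\|_G^2
  \ge\kappa_d(\ah_0)\eps_n\sum_W\frac{(|W|\rho_W)^{1+\ah_0/d}}{N_W^{\ah_0/d}}
  \ge\kappa_d(\ah_0)\eps_n\frac{(\sum_W|W|\rho_W)^{1+\ah_0/d}}{N^{\ah_0/d}} .
\]
By (\ref{fill}), (\ref{mass}) and (\ref{red}),
$\liminf e^2(T)/R_n\ge(1+2^d\delta)^{-\ah_0/d}\kappa_d(\ah_0)$. Both $\delta$
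and the original sequence of designs were arbitrary, so
\begin{equation}\label{infT}
  \inf_{\#T\le n}e^2(T)\ge(\kappa_d(\ah_0)-o(1))R_n .
\end{equation}
This proves (\ref{low}) for linear methods.
\medskip

\noi\emph{Step 6: arbitrary methods.} For centered Gaussian $X$ we use the
standard argument that adaption does not help; see \cite{TWW}. Fix the
auxiliary random element. Given the first $j-1$ observations, the knot $t_j$ is
fixed. By induction on $j$, the conditional law of $X$ given the first $j$
observations is Gaussian, with the covariance it would have if the realized
knots had been chosen in advance. The conditional mean square error of any
estimator is at least the conditional variance. Hence
$e^2(X_n)\ge\E\,e^2(\{t_1,\dots,t_n\})$, and (\ref{infT}) applies.\eop

\noi\emph{Proof of Proposition \ref{pr:ex}:}

\noi(i) Take $d'=0$. Let $\Psi(t,a)\in H$ be the unitary Fourier transform of
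$\lambda\mapsto(e^{it\cdot\lambda}-1)|\lambda|^{-(a+d)/2}$. It is real, and
$K_t:=\Psi(t,\ah(t))$ gives the required covariance. A change of variables
shows that
\[
  \Psi(x+re,a)-\Psi(x,a)=r^{a/2}U_{x,r}\Psi(e,a).
\]
Differentiation in $a$ only introduces the factor $-\frac12\log|\lambda|$.
Hence $a\mapsto\Psi(t,a)$ is Lipschitz on compact subsets of $(0,2)$, uniformly
for bounded $t$. Therefore
\[
  \|K_{x+re}-K_x-r^{\ah(x)/2}U_{x,r}\Psi(e,\ah(x))\|
  \le C|\ah(x+re)-\ah(x)|=o(r^{\ah(x)/2}).
\]
So (\ref{LS}) and (K) hold with $c(t):=\|\Psi(e,\ah(t))\|^2$, which does not
depend on $e$, and $\varphi_{t,e}:=c(t)^{-1/2}\Psi(e,\ah(t))$.
\smallskip

(ii) We use a variable index version of the pulse construction of \cite{CM}.
Take $d'=1$ and $\psi(v):=(1-|v|)_+$, and put
\[
  g_{a,e}(v,z):=z^{(a-d-1)/2}\big(\psi((e-v)/z)-\psi(v/z)\big)1_{\{z>0\}} .
\]
This function vanishes for $|v|>1+z$, and
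\begin{equation}\label{gb}
  \int g_{a,e}(v,z)^2dv\le Cz^{a-1}\min(1,z^{-2}).
\end{equation}
Hence $g_{a,e}\in H$ depends continuously on $(a,e)\in(0,2)\times S^{d-1}$. Its
norm is positive and does not depend on $e$. Put
$f(t):=c(t)^{1/2}/\|g_{\ah(t),e}\|$. Extend $f$ and $\ah$ to $\R^d$ through the
nearest point projection onto $Q$, which preserves (\ref{mod}), and define
\begin{equation}\label{pulse}
  K_t(u,z):=f(u)\,z^{(\ah(u)-d-1)/2}\,\psi((t-u)/z)\,1_{\{0<z\le1\}} .
\end{equation}
Then $K_t\in H$, and $r^{-\ah(x)/2}U_{x,r}^{-1}(K_{x+re}-K_x)$ is the product
of $g_{\ah(x),e}(v,z)$ and
\[
  f(x+rv)\,(rz)^{(\ah(x+rv)-\ah(x))/2}\,1_{\{rz\le1\}} .
\]
For fixed $z>0$, by (\ref{mod}), this factor tends to $f(x)$ as $r\to0$,
uniformly in $x\in Q$ and $|v|\le1+z$. For $z\ge1$ it is at most
$C\sup_{0<s\le1}s^{-\omega(2s)/2}<\infty$. For $z<1$ and small $r$ it is at
most $C(rz)^{-\omega(2r)/2}\le Cz^{-\ah_0/4}$. By (\ref{gb}) and dominated
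convergence, the product converges in $H$ to $f(x)g_{\ah(x),e}$, uniformly in
$x$ and $e$. Thus the white noise integral of $K_t$ satisfies (\ref{LS}) and
(K), with $\varphi_{t,e}:=g_{\ah(t),e}/\|g_{\ah(t),e}\|$.\eop

\noi\emph{Proof of Proposition \ref{pr:nec}:}

\noi Take the kernel (\ref{pulse}) with $d=1$, $\ah=\ah_\theta$ and $f\equiv1$,
that is, with $c(t)=\|g_{\ah_\theta(t),1}\|^2$. Let $X_\theta(t)$ be its white
noise integral. Let $Y_\theta(t):=\sqrt3\,\zeta K_t(U,Z)$, where $(U,Z)$ is
uniform on $[-1,2]\times(0,1]$ and $\zeta$ is an independent symmetric sign.
Both processes have the covariance $\langle K_x,K_y\rangle$. By
Proposition~\ref{pr:rate}, $R_n$ has the order $n^{-1}(\log n)^{-2}$.

Let $T$ be the set of knots that the method selects when all observed values
are zero. Its law does not depend on $\theta$. Let ${\cal Z}(T)$ be the set of
$(u,z)$ with $z>0$ and $(u-z,u+z)\subset[0,1]\setminus T$. In both cases,
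\begin{equation}\label{miss}
  e^2(X_n)\ge\E\int_{{\cal Z}(T)}\int_0^1K_t(u,z)^2\,dt\,du\,dz
  =\frac23\,\E\int_{{\cal Z}(T)}z^{\ah_\theta(u)-1}du\,dz .
\end{equation}
To see this, fix the auxiliary random element. A non-adaptive method always
uses $T$, and the part of $X_\theta$ generated by the noise on ${\cal Z}(T)$ is
centered and independent of the remaining part, which determines the
observations. For $Y_\theta$, on the event $(U,Z)\in{\cal Z}(T)$ the method
sees only zeros and returns a fixed function. Averaging over $\zeta$ then gives
(\ref{miss}).

Let $I_\theta:=[\theta-1/\log n,\theta+1/\log n]$. Since
$\int\E\#(T\cap I_\theta)\,d\theta\le2n/\log n$, the set
\[
  \Theta_n:=\{\theta\in[\tfrac14,\tfrac34]:\E\#(T\cap I_\theta)\le8n/\log n\}
\]
has measure at least $1/4$. For $\theta\in\Theta_n$, with probability at least
$1/2$ we have $\#(T\cap I_\theta)\le16n/\log n$. On this event, for every
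$z\in[\frac1{128n},\frac1{64n}]$, the points $u$ with
$(u-z,u+z)\subset I_\theta\setminus T$ form a set of measure at least
\[
  \frac2{\log n}-2z\Big(\frac{16n}{\log n}+1\Big)\ge\frac1{\log n}.
\]
For these $u$ and $z$ we have
$z^{\ah_\theta(u)-1}\ge z^{1/(2\log n)}\ge1/C$. By (\ref{miss}),
$e^2(X_n)\ge1/(Cn\log n)$ for all $\theta\in\Theta_n$. Finally, the set of
$\theta$ that belong to infinitely many $\Theta_n$ has measure at least $1/4$,
and any such $\theta$ has the required property.\eop

\end{document}
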